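# A Short Proof of Exponential Convergence for Sampled Mean-Variance Problems under Light Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Zhang considered minimizing the variance of a random function under expected value constraints. Their main theorem states that solutions of the sample average approximation (SAA) approach the true solution set with probability tending to one exponentially fast. We give a short, self-contained proof which needs no penalization, no uniform law of large numbers and no stability theorem. We assume a compact convex decision set, Lipschitz integrands with suitable integrability, a constraint qualification at one solution, a pointwise exponential moment condition, and an exponential tail bound for the sample average of the Lipschitz modulus. For iid sampling these conditions suffice. For general sampling we also require either the same tail bound for the modulus of the squared integrand, or an exponential law of large numbers for bounded continuous functions. Counterexamples show that the original statement, read literally, is false for general sampling and that some such additional condition is needed.

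**Key words.** Variance minimization, sample average approximation, expected value constraints, exponential convergence.

## 1 Introduction

Mean-variance models, which go back to Markowitz [9], select the decision of least variance among those whose expected performance is acceptable. The moments involved usually have to be estimated from data, so one wants to know how likely the resulting decision is to be far from optimal.

We consider the model

$$
\min_{x\in X}\ V(x):=\mathrm{Var}[f(x,\xi)]\quad\text{s.t.}\quad G(x):=\mathbb E[g(x,\xi)]\le 0, \tag{1.1}
$$

where $X\subset\mathbb R^n$, $\xi$ is a random vector with support $\Xi\subset\mathbb R^k$, and $f:\mathbb R^n\times\mathbb R^k\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^k\to\mathbb R^m$ are continuous. Let $\xi^1,\dots,\xi^N\in\Xi$, $N\ge2$, be a sample. It may be dependent or deterministic, and it may change with $N$. Write

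$$
Ph:=\mathbb E[h(\xi)],\qquad P_Nh:=\frac1N\sum_{i=1}^N h(\xi^i),\qquad f_x:=f(x,\cdot),\qquad g_x:=g(x,\cdot).
$$

The SAA problem is

$$
\min_{x\in X}\ V_N(x):=P_Nf_x^2-(P_Nf_x)^2\quad\text{s.t.}\quad G_N(x):=P_Ng_x\le0. \tag{1.2}
$$

The unbiased objective $\frac N{N-1}V_N$ has the same minimizers. Let $X^*$ be the solution set of (1.1) and let $x^N$ solve (1.2). The main theorem of Xu and Zhang [17, Theorem 3.2] asserts that for each $\epsilon>0$ there are $c,\beta>0$ with

$$
\mathrm{Prob}\{d(x^N,X^*)\ge\epsilon\}\le ce^{-\beta N}. \tag{1.3}
$$

Their argument bounds the sample Lagrange multipliers and passes to exact penalty problems under second order conditions. It then applies the uniform exponential law of [16] and finishes with a stability lemma from [2].

Penalization is known to be avoidable. Wang and Ahmed [15] approximate the feasible set directly. Vogel [13] derives confidence sets for solutions from concentration bounds. Oliveira and Thompson [10] obtain finite sample bounds for iid problems with expected value constraints from a uniform concentration inequality. Hu [6] writes the variance as the minimum of an expectation and obtains consistency and square root rates. The shortest route to (1.3) that we know of in the literature combines a uniform exponential law, proved on a finite net [12, 16], with stability of the solution set under strict feasibility [11, Chapter 5].

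Our proof of (1.3), under Assumptions 2.1, 2.2, 3.1 and 3.2 below, differs from that route in three ways.

(a) It shows directly that each non-optimal point has a neighborhood which the SAA solutions avoid. No stability result is needed.

(b) It bounds the sample functions only from below on that neighborhood, and from above at a single comparison point.

(c) It therefore covers iid problems for which uniform exponential convergence of $V_N$ is false (Example 4.3).

The scheme of excluding neighborhoods and taking a finite subcover is Wald's [14]. Exponential versions of consistency are also classical [1, 7], and one-sided local bounds are the basis of epi-convergence (see [4] for expectation constraints). Comparison with a strictly feasible point is standard as well ([11, Chapter 5], [8, condition (A4b)]). Our contribution is to reduce (1.3) to this scheme through one elementary inequality, (3.2), and to correct the hypotheses.

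A correction is unavoidable, because for general sampling the theorem printed in [17] is false. For iid sampling we prove it under a subset of the printed assumptions, reading one "min" as "max", as the proof in [17] does. For general sampling we also restore a missing scaling in the moment condition, and we add either of two alternative conditions. Remark 3.1 gives the exact comparison.

Section 2 produces the comparison point, Section 3 proves the theorem, and Section 4 contains the counterexamples.

Throughout, $\|\cdot\|$ is the Euclidean norm, $d(x,D)$ is the distance from $x$ to $D$, and vector inequalities are componentwise. The normal cone to $X$ at $x$ is $\mathcal N_X(x):=\{\eta:\eta^T(y-x)\le0\ \ \forall y\in X\}$.

## 2 Strict feasibility

We keep the names $\kappa_1$ and $\kappa_3$ used in [17].

**Assumption 2.1**

(a) *$X$ is convex and compact, and (1.1) is feasible.*

(b) *$f_x$, $f_x^2$ and $g_x$ are integrable for every $x\in X$.*

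(c) *$f(\cdot,\xi)$ and each $g_j(\cdot,\xi)$ are Lipschitz on $X$ with modulus $\kappa_1(\xi)$, where $P\kappa_1<\infty$.*

(d) *$\sup_{x\in X}|f_x|\le\kappa_3$, where $P(\kappa_1\kappa_3)<\infty$.*

Since $|f_y^2-f_x^2|\le2\kappa_1\kappa_3\|y-x\|$, the functions $V$ and $G$ are continuous on $X$. Hence $X^*$ is nonempty and compact.

**Assumption 2.2** *At some $x^*\in X^*$, the function $G$ is differentiable and there is no nonzero $\mu\in\mathbb R^m_+$ with*

$$
0\in\sum_{j=1}^m\mu_j\nabla G_j(x^*)+\mathcal N_X(x^*),\qquad \mu^TG(x^*)=0.
$$

**Proposition 2.1** *Under Assumptions 2.1 and 2.2, for every $v>V(x^*)$ there is $z\in X$ with $G(z)<0$ and $V(z)<v$.*

**Proof.** Let $J:=\{j:G_j(x^*)=0\}$. If $J$ is empty, take $z=x^*$. Otherwise, consider the convex set

$$
\big\{\big(\nabla G_j(x^*)^T(y-x^*)\big)_{j\in J}:\ y\in X\big\}.
$$

If it missed the open negative orthant, separation would give a nonzero $(\mu_j)_{j\in J}\ge0$ with $\sum_{j\in J}\mu_j\nabla G_j(x^*)^T(y-x^*)\ge0$ for all $y\in X$. Setting $\mu_j=0$ for $j\notin J$ would then contradict Assumption 2.2. So some $y\in X$ satisfies $\nabla G_j(x^*)^T(y-x^*)<0$ for all $j\in J$. Take $z=x^*+t(y-x^*)$ with $t>0$ small. ∎

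## 3 Convergence analysis

A statement depending on $N$ holds *with overwhelming probability* (w.o.p.) if, for some $c,\beta>0$, it holds outside an event of probability at most $ce^{-\beta N}$. It suffices to check this for large $N$, since $c$ can be enlarged. We say that $Y_N\to y$ *exponentially* if, for every $\delta>0$, we have $|Y_N-y|<\delta$ w.o.p.

By the union bound, finitely many statements that hold w.o.p. also hold simultaneously w.o.p. Consequently, exponential convergence of finitely many sequences is preserved by continuous functions.

For an integrable function $h$, put

$$
\Lambda_h(t):=\limsup_{N\to\infty}\frac1N\log\mathbb E\big[e^{tN(P_Nh-Ph)}\big].
$$

**Assumption 3.1** *For each $x\in X$ and each $h\in\{f_x,\ f_x^2,\ g_1(x,\cdot),\dots,g_m(x,\cdot)\}$,*

$$
\limsup_{t\to0}\Lambda_h(t)/|t|\le0. \tag{3.1}
$$

Condition (3.1) holds in the usual Gärtner–Ellis setting [2, 3, 5], where $\lim_N\frac1N\log\mathbb E[e^{tNP_Nh}]$ exists and has derivative $Ph$ at $t=0$. It also holds if the sample is iid and the moment generating function of $h(\xi)$ is finite near $0$, for then $\Lambda_h(t)=\log Pe^{t(h-Ph)}=O(t^2)$.

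**Lemma 3.1** *If $h$ satisfies (3.1), then $P_Nh\to Ph$ exponentially.*

**Proof.** Given $\delta>0$, choose $t>0$ with $\Lambda_h(\pm t)<t\delta/2$. For large $N$, Markov's inequality gives

$$
\mathrm{Prob}\{\pm(P_Nh-Ph)\ge\delta\}\le e^{-Nt\delta}\,\mathbb E\big[e^{\pm tN(P_Nh-Ph)}\big]\le e^{-Nt\delta/2}.\qquad∎
$$

**Assumption 3.2** *There is a constant $L$ such that $P_N\kappa_1\le L$ w.o.p., and at least one of the following holds:*

(a) *$P_N(\kappa_1\kappa_3)\le L$ w.o.p.;*

(b) *$P_Nh\to Ph$ exponentially for every bounded continuous $h:\Xi\to\mathbb R$.*

By Lemma 3.1, every iid sample satisfies (b). So does every deterministic sample whose empirical measures converge weakly to the law of $\xi$, as in quasi-Monte Carlo methods.

**Theorem 3.1** *Let Assumptions 2.1, 2.2, 3.1 and 3.2 hold, and let $\epsilon>0$. Then, w.o.p., problem (1.2) has an optimal solution and every optimal solution $x^N$ satisfies $d(x^N,X^*)<\epsilon$. In particular, (1.3) holds.*

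**Proof.** Fix $x\in X\setminus X^*$. We claim that for some $r>0$ the set $B:=\{y\in X:\|y-x\|<r\}$ contains, w.o.p., no optimal solution of (1.2).

*Case 1: $G_j(x)>0$ for some $j$.* Choose $r$ with $rL<G_j(x)$. By Lemma 3.1, w.o.p.,

$$
G_{N,j}(y)\ge G_{N,j}(x)-rL>0\qquad\text{for all }y\in B.
$$

Thus no point of $B$ is feasible for (1.2).

*Case 2: $G(x)\le0$.* Then $V(x)>V(x^*)$, so Proposition 2.1 gives $z\in X$ with $G(z)<0$ and $V(z)<V(x)$.

Under Assumption 3.2(a), put $u:=|f_x|$ and $C:=L$. Under Assumption 3.2(b), put $u:=\min\{|f_x|,M\}$ and $C:=ML$, with $M$ so large that $Pu^2-(Pf_x)^2>V(z)$. Such an $M$ exists by monotone convergence. In both cases

$$
Pu^2-(Pf_x)^2>V(z),\qquad P_Nu^2\to Pu^2\ \text{exponentially},\qquad P_N(\kappa_1u)\le C\ \text{w.o.p.}
$$

For $y\in B$ we have $|f_y|\ge u-r\kappa_1$, and hence

$$
f_y^2\ \ge\ u^2+2u(|f_y|-u)\ \ge\ u^2-2r\kappa_1u. \tag{3.2}
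$$

Also $|P_Nf_y|\le|P_Nf_x|+rP_N\kappa_1$. Therefore, w.o.p.,

$$
V_N(y)\ \ge\ P_Nu^2-2rC-\big(|P_Nf_x|+rL\big)^2\qquad\text{for all }y\in B.
$$

The right side does not depend on $y$. It converges exponentially to $Pu^2-2rC-(|Pf_x|+rL)^2$, and we fix $r$ so small that this limit exceeds $V(z)$. Meanwhile $V_N(z)\to V(z)$ and $G_N(z)\to G(z)<0$ exponentially. So, w.o.p., $z$ is feasible for (1.2) and has a smaller objective value than every point of $B$. This proves the claim.

Finitely many of the sets $B$ cover the compact set $\{x\in X:d(x,X^*)\ge\epsilon\}$, so w.o.p. this set contains no optimal solution of (1.2). Finally, any $z$ given by Proposition 2.1 is feasible for (1.2) w.o.p. When it is, the minimum in (1.2) is attained, by continuity and compactness. ∎

**Corollary 3.1** *Let the sample be iid and let Assumptions 2.1 and 2.2 hold. Suppose that, for each $x\in X$, the moment generating functions of $f_x$, $f_x^2$ and the components of $g_x$ are finite near $0$. Suppose also that $P_N\kappa_1\le L$ w.o.p. for some $L$. Then (1.3) holds.*

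**Proof.** Assumptions 3.1 and 3.2(b) hold, as noted above. ∎

If the sample is iid and $f$, $g$ and $\kappa_1$ are bounded on $X\times\Xi$, as in the portfolio model of [17] with bounded returns, then both sampling assumptions are automatic.

**Remark 3.1** The hypotheses compare with those of [17, Theorem 3.2] as follows.

(i) Assumptions 2.1 and 2.2 follow from their namesakes and the standing assumptions in [17]. We do not use the Lipschitz continuity of gradients, the uniform convergence of $\nabla G_N$, the second order sufficient conditions, or the convergence of penalty parameters.

(ii) Assumption 3.2 of [17] is printed as a tail bound on $\min\{P_N\kappa_1,P_N\kappa_3\}$, but the proof there uses the averages separately (see (3.18) in [17]). We read the minimum as a maximum and make no claim for the literal minimum. Of the two resulting bounds, we keep only the one on $P_N\kappa_1$.

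(iii) Assumption 3.1 of [17] asks that $\lim_N\mathbb E[e^{tP_Nh}]$ exist and be finite near $0$. For iid samples, $\mathbb E[e^{tP_Nh}]=(Pe^{th/N})^N$, so this forces the moment generating function to be finite near $0$. *Hence Corollary 3.1 contains the iid case of [17, Theorem 3.2], read as in (ii).* For general samples, the printed condition lacks the Gärtner–Ellis scaling and is insufficient (Example 4.1). We use (3.1) only through Lemma 3.1, so any other repair which yields pointwise exponential convergence is covered too.

(iv) Step (3.16) of [17] applies a uniform law to $f^2$, whose modulus is $2\kappa_1\kappa_3$. The printed assumptions do not control the sample average of this product. Assumption 3.2(a) supplies that control, and Assumption 3.2(b) makes it unnecessary. If both are dropped, the conclusion can fail (Example 4.2).

**Remark 3.2** The auxiliary uniform estimate [17, Theorem 3.1] is not needed above. Under Assumptions 2.1, 3.1 and 3.2(a), it follows from the usual net argument [12]. Each component $h$ of $(f,f^2,g)$ has Lipschitz modulus $\kappa:=\kappa_1+2\kappa_1\kappa_3$, and $P_N\kappa\le3L$ w.o.p. For a finite $r$-net $X_r$ of $X$ we get, w.o.p.,

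$$
\sup_{x\in X}|P_Nh_x-Ph_x|\le\max_{x\in X_r}|P_Nh_x-Ph_x|+r(3L+P\kappa).
$$

Since $r$ is arbitrary, the left side tends to $0$ exponentially. The penalized objective $\frac N{N-1}V_N+\lambda^N\sum_j\max\{G_{N,j},0\}$ is a continuous function of these averages, of $\lambda^N$ and of $\frac N{N-1}$. By uniform continuity on bounded sets, it converges exponentially in the supremum norm to $V+\lambda^*\sum_j\max\{G_j,0\}$, for any deterministic sequence $\lambda^N\to\lambda^*$.

## 4 Counterexamples

In all three examples $g\equiv-1$. Thus Assumption 2.2 holds, all multipliers of the expected value constraint vanish, and so do the penalty terms of [17]. In the first two, the true and sample objectives have positive second derivatives at their unique minimizers (almost surely in Example 4.1). The second order conditions of [17] therefore hold there as well.

**Example 4.1** *(The unscaled moment condition is insufficient.)* Let $X=[-1,1]$, let $\xi=(a,b)$ be uniform on $[-1,1]^2$, and let $f(x,\xi)=a(x-b)$. Then $V(x)=(x^2+\frac13)/3$ and $X^*=\{0\}$.

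Take $\xi^i=(a_i,b)$, where $b,a_1,a_2,\dots$ are independent and uniform on $[-1,1]$. The averages $P_Nf_x$ and $P_Nf_x^2$ are bounded and converge almost surely, so the limits required in [17, Assumption 3.1] exist and are finite. The moduli can be taken constant: $\kappa_1=1$ and $\kappa_3=2$.

However, $V_N(x)$ is almost surely a positive multiple of $(x-b)^2$. So $x^N=b$, and $\mathrm{Prob}\{d(x^N,X^*)\ge\frac12\}=\frac12$ for every $N$.

**Example 4.2** *(Alternatives (a) and (b) cannot both be dropped.)* Let $X=[0,1]$, let $\xi=(a,b)$ be standard normal in $\mathbb R^2$, and set

$$
f(x,\xi)=a(2-x)\,q(bx),\qquad q(t):=\frac{1-t}{\sqrt{1+t^2}}.
$$

We have $|q|,|q'|\le\sqrt2$, and $q''$ is bounded. So we may take $\kappa_1=\kappa_3=1+3|a|(1+|b|)$, and $\partial_xf$ has an integrable Lipschitz modulus. Since $q(t)^2-1$ is odd, $Pf_x=0$ and $V(x)=Pf_x^2=(2-x)^2$. Hence $X^*=\{1\}$.

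Use the deterministic sample consisting of the two points $(\pm\sqrt{N/2},\,N^{1/4})$ and $N-2$ copies of $(0,0)$. For every $x\in X$,

$$
P_Nf_x=0,\qquad V_N(x)=P_Nf_x^2=(2-x)^2q(N^{1/4}x)^2\longrightarrow(2-x)^2.
$$

Thus both our Assumption 3.1 and the printed one hold. Moreover, $P_N\kappa_1=P_N\kappa_3\to1<P\kappa_1$, so [17, Assumption 3.2] holds with either "min" or "max".

Yet the unique minimizer of $V_N$ is $x^N=N^{-1/4}$, and $d(x^N,X^*)\to1$. All hypotheses of [17, Theorem 3.2] are satisfied, and its conclusion fails.

**Example 4.3** *(Uniform exponential convergence can fail under Corollary 3.1.)* Let $X=[0,1]$, and let $\xi=b\ge0$ satisfy $\mathrm{Prob}\{b>t\}=e^{-t^3}$. Choose a smooth $\theta:\mathbb R\to[0,1]$ which vanishes outside $(1,3)$ and has $\theta(2)=1$. Put $f(x,b)=b^2\theta(xb)$, and take an iid sample $b_1,\dots,b_N$.

Each $f_x$ is bounded. The functions $\kappa_1=1+b^3\sup|\theta'|$ and $\kappa_3=b^2$ have finite moment generating functions near $0$, and $P(\kappa_1\kappa_3)<\infty$. So Corollary 3.1 applies.

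Let $K:=2(1+\max_XV)$, and let $N$ be large. On the event $\{b_1^4\ge KN,\ b_2\le1\}$, the point $y=2/b_1$ lies in $X$ and satisfies $f(y,b_1)=b_1^2$ and $f(y,b_2)=0$. Hence $V_N(y)\ge b_1^4/(2N)\ge V(y)+1$. It follows that

$$
\mathrm{Prob}\Big\{\sup_{x\in X}|V_N(x)-V(x)|\ge1\Big\}\ge(1-e^{-1})\,e^{-(KN)^{3/4}},
$$

which is not exponentially small. Corollary 3.1 therefore cannot be obtained from uniform exponential convergence of $V_N$ on $X$.
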